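# A Short Proof of Graph Discovery in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals adapt to a scoring mechanism, their responses carry information about the causal graph behind their features. Yan, Gupta and Lipton showed that rewarding each of $n$ features once suffices to orient an arbitrary graph. Their proof analyzes paths in a graph that contains two copies of every variable, together with noise and intervention nodes. In this paper, we prove the same theorem, for the same algorithm, without that construction. The response to a rewarded feature depends only on the noise of that feature and its ancestors, so the conditional law of all other variables cannot change. This observation also gives a discovery rule with no recursion, which orients each edge by one test.

## 1 Introduction

A published score invites people to raise it. An applicant who is rewarded for a test result may practice the test or study the underlying subject, and either choice propagates to other attributes. Deploying a score is therefore an experiment, although the institution neither chooses nor sees the variables that are acted upon.

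Yan, Gupta and Lipton (2023), cited below as [YGL], showed that such experiments can identify the causal graph. Their main result [YGL, Theorem 3] allows arbitrary graphs, nonlinear structural equations with non-additive noise, and unknown costs that vary across individuals. It states that their Algorithm 1 recovers the graph from the $n$ deployments $f=X_1,\dots,f=X_n$.

The difficulty is confounding. Each individual divides one budget among several features, in a way that depends on that individual's own attributes. The induced distribution therefore need not be Markov with respect to the causal graph. [YGL] represent the new dependencies in an enlarged graph and show, by a three-part path analysis, that they do not disturb the algorithm.

### 1.1 Paper Contributions

We show that these dependencies never need to be described. They are all confined to one block of variables: the rewarded feature and its ancestors. Everything else is computed from this block and from independent noise, by a map that the deployment does not alter. This replaces the enlarged graph and the path analysis with a single identity, Equation (2).

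The result is a self-contained proof of [YGL, Theorem 3] at full strength (Theorem 1, proved in Appendices A.1–A.3). It needs only a special case of their faithfulness assumption.

We add two short complements. First, the recursion in the algorithm can be dropped: one test orients each edge, and it is enough to reward the features in a vertex cover of the skeleton (Theorem 2). Second, a small change to the general-cost algorithm of [YGL] gives that algorithm a short proof too (Theorem 3). We do not treat their results on the Pareto front.

## 2 Related Works

### 2.1 Causal View of Strategic Manipulation

Hardt et al. (2016) model responses to a classifier as gaming, while Kleinberg and Raghavan (2020) ask when a score can elicit useful effort. Miller et al. (2020) reduce edge orientation to incentive design, and Shavit et al. (2020) learn a linear outcome model from repeated deployments. More recently, Kühne et al. (2026) use invariant conditionals to choose predictors against an intervening follower.

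The closest work is [YGL], whose proof is the only one of the theorem that we know. The model, the algorithm and the use of faithfulness at a collider are theirs. So is the description of where best responses act (Lemma 4), which we reprove. We depart from them in the proof of invariance and in the per-edge rule.

### 2.2 Causal Discovery

Our tools are standard. Tian and Pearl (2001) orient edges from changes in distribution, and Eberhardt and Scheines (2007) use the colliders created by soft interventions. An unchanged structural equation with independent noise gives an unchanged conditional law, a fact that underlies invariant prediction (Peters et al., 2016). We apply it to the whole complement of an ancestral set at once.

For direct interventions, invariance tests have been used to orient edges by Squires et al. (2020) and Tramontano et al. (2023), and vertex covers appear in intervention design (Choo et al., 2022). In proving Theorem 2 we treat the environment as a random variable, as in Mooij et al. (2020).

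## 3 Causal Strategic Prediction

We recall the model of [YGL].

**Setup.** There are features $X_1,\dots,X_n$ and an outcome $Y=X_{n+1}$. They are the nodes of an unknown directed acyclic graph $G$ and satisfy
$$X_j=g_j(X_{\mathrm{pa}(j)},U_j),$$
where $g_j\in C^1$ and the noises $U_j$ are independent. Their joint law is the natural distribution $\mathcal D_0$. We write $A_i$ for the set consisting of $i$ and its ancestors. The institution knows $\mathcal D_0$ and the skeleton of $G$.

### 3.1 Individual's Best Response

An individual with noise $u$ and natural values $x$ chooses an action $a\in\mathbb R^n$. The outcome cannot be acted upon, so we set $a_{n+1}=0$. Given a score $f$ and a budget $b>0$, the individual solves
$$\max_a\ f(x')\quad\text{subject to}\quad x'_j=g_j(x'_{\mathrm{pa}(j)},u_j)+a_j\ \text{ for all } j,\qquad c(a;x)\le b. \tag{1}$$

[YGL] treat the maximizer $a^*$ as well defined. We likewise assume that it exists and is measurable in $u$. Ties, if any, are broken by a rule that depends only on the set of maximizers.

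The resulting variables are denoted $\tilde X$, and the institution observes their joint law. For $f=X_i$, this law is $\mathcal D_i$.

### 3.2 Assumptions

**Costs.** As in [YGL, Sections 3 and 5.1], the cost is $C^1$ and separable:
$$c(a;x)=\sum_{j=1}^n c_j(a_j;x_{S_j}),\qquad S_j\subseteq A_j .$$
Each $c_j$ is strictly increasing in $|a_j|$, with $c_j(0;\cdot)=c_j'(0;\cdot)=0$. Also, $\nabla_a c\neq0$ wherever $c=b$. The institution does not know $c$.

**Faithfulness.** We call a conditional $X_B\mid X_C$ *$i$-invariant* if it is the same under $\mathcal D_0$ and $\mathcal D_i$. Precisely, one probability kernel is a version of the conditional law under both. We assume:

> **(F)** Suppose $a_i^*\ne0$ for every individual when $f=X_i$. If $v$ is a parent of $i$, and the set $C$ contains $i$ but not $v$, then $X_v\mid X_C$ is not $i$-invariant.

This is a special case of the Parameter Faithfulness assumed in [YGL, Appendix E]. There, each intervened node $j$ receives an extra parent $I_j$, and $X_v\mid X_C$ is assumed to change exactly when some $I_j$ is d-connected to $v$ given $C$. Condition (F) is the case of the open path $I_i\to i\leftarrow v$. Appendix A.5 shows that it cannot be dropped.

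## 4 Discovery with a Linear Number of Deployments

### 4.1 Per-node Incentivization

**Algorithm.** The following is Algorithm 1 of [YGL] in our notation.

> **Algorithm 1.** *Input:* the skeleton and $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_n$.
>
> Start with $R$ the set of all nodes and with no edge oriented. While $|R|>1$:
>
> 1. For each feature $i\in R$, let $C_i$ consist of $i$ and all nodes with a directed path to $i$ along the edges oriented so far.
> 2. Say that $i$ *passes* if $X_v\mid X_{C_i}$ is $i$-invariant for every neighbor $v\in R$ of $i$.
> 3. Let $r$ be the first feature that passes, or $Y$ if none does.
> 4. Orient $r\to v$ for every neighbor $v\in R$ of $r$, and delete $r$ from $R$.

**Theorem 1** ([YGL, Theorem 3]). *Under the assumptions of Section 3, Algorithm 1 outputs $G$ using $n$ deployments.*

**Proof Sketch.** Under $f=X_i$, individuals act only inside $A_i$, always act on $i$, and choose their action from the noise in $A_i$ alone. The remaining noise is therefore independent of $\tilde X_{A_i}$, so the conditional law given $X_{A_i}$ is $i$-invariant. A feature with no parent in $R$ has $C_i=A_i$ and passes, while every other feature fails by (F). The algorithm is thus topological sorting by repeated deletion of a root (Kahn, 1962). The complete proof is in Appendices A.1–A.3. ∎

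### 4.2 One Test per Edge

The recursion serves to find the conditioning sets $A_i$. It can be avoided by conditioning on everything. Write $X_{-v}$ for all variables other than $X_v$.

**Theorem 2.** *Under the assumptions of Section 3, let $v$ be a neighbor of a feature $i$. Then*
$$i\to v\quad\Longleftrightarrow\quad X_v\mid X_{-v}\ \text{ is $i$-invariant.}$$
*Consequently, if a set $K$ of features meets every edge of the skeleton, then the $|K|\le n$ deployments $f=X_i$, $i\in K$, recover $G$ with one test per edge.*

The set of all features is always such a $K$, so edges at $Y$ need no separate treatment. The proof is in Appendix A.4.

## 5 Discovery under General Costs

This section is independent of Theorem 1. Following [YGL, Section 6], we now take the noise to be additive, so that $X_j=g_j(X_{\mathrm{pa}(j)})+U_j$, and we take all means to be finite.

**General Separable Costs.** The cost is $\sum_j c_j(a_j;x)$. Each $c_j$ need only be continuous in $a_j$, strictly increasing in $|a_j|$, and zero at $a_j=0$. In place of (F) we assume:

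> **(M)** If a deployment gives $a_k^*\neq0$ with positive probability, then it changes the mean of $X_k$ and of each child of $k$.

The Mean Interventional Faithfulness of [YGL] (see also Zhang et al., 2021) requires a change in mean at every node d-connected to an intervention node, so it implies (M).

We also keep two conventions that their Algorithm 3 uses implicitly. A score may take $Y$ as an argument. Regressing $X_i$ on its parents returns $g_i$ everywhere, up to an additive constant.

> **Algorithm 3′.** *Input:* the skeleton and $\mathcal D_0$.
>
> Start with $R$ the set of all nodes. While $|R|>1$:
>
> 1. Set aside one node of $R$, choosing $Y$ if $Y\in R$.
> 2. For every other $i\in R$, deploy $X_i-\mathbb E_{\mathcal D_0}[X_i\mid X_{P_i}]$, where $P_i$ is the set of neighbors of $i$ in $R$. Say that $i$ *passes* if the set of nodes in $R$ whose mean changes is exactly $\{i\}$.
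> 3. Let $r$ be a node that passes, or the node set aside if none does.
> 4. Orient $v\to r$ for every neighbor $v\in R$ of $r$, and delete $r$ from $R$.

This differs from Algorithm 3 of [YGL] in two ways. One node goes untested in every round, even after $Y$ is deleted. The test also requires the mean of $X_i$ itself to change, which spares us from showing that a wrong guess of the parents induces any action.

**Theorem 3.** *Under the assumptions of this section, Algorithm 3′ outputs $G$ using at most $N(N-1)/2$ deployments, where $N=n+1$ is the number of nodes.*

This is the bound of [YGL, Theorem 6] with their $n$ read as the number of nodes, as in their introduction. The bound cannot hold with $n$ the number of features. For $n=1$ it would allow no deployment, and $\mathcal D_0$ does not orient a linear Gaussian pair. The proof is in Appendix B.

## 6 Discussion

**What the Proof Removes.** The original proof builds the enlarged graph, excludes open paths through the unmanipulated copy, and then applies an extremal argument to the remaining paths. It converts the resulting d-separation into invariance through one direction of Parameter Faithfulness. Equation (2) replaces all of these steps, and that direction of the assumption is no longer used. As smaller savings, an explicit improving direction replaces Lagrange multipliers, and Theorem 2 obtains the bound of $n$ deployments without induction.

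**Working with the Noise.** Our argument also covers two cases that the path argument passes over.

- The path argument begins by using that deleting the noise nodes separates the two copies of the graph. When responses depend on the features, the copies are also joined through the intervention nodes, as in [YGL, Figure 2].
- With non-additive noise, the response need not be a function of the features. Take $f=X_2=(X_1+U_2)^2$ and cost $a_1^2+a_2^2$. Then $a_1^*$ has the sign of $x_1+u_2$ when this is nonzero, and $(x_1,x_2)$ does not determine that sign.

In both cases the response is still a function of $U_{A_i}$, which is all that we use.

## 7 Future Work

Like [YGL], we assume exact access to distributions. The rule of Theorem 2 runs only one test per edge, but it conditions on more variables than Algorithm 1 does. It would be useful to know which performs better with finite samples. Our proof also relies on independent noise, and it leaves open what incentives can identify when there are hidden common causes.

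## A Deferred Material on Algorithm 1

In A.1 and A.2, fix a feature $i$ and deploy $f=X_i$. Put $A=A_i$, and let $B$ be the set of all other nodes.

### A.1 Characterization of the Best Response

**Lemma 4.** *The best response satisfies: (i) $a_j^*=0$ for $j\in B$; (ii) $a_i^*\ne0$; (iii) $a^*$ is a function of $u_A$.*

*Proof.* Substituting the structural equations into one another gives the score as a $C^1$ function of the action:
$$s(a)=a_i+h(a_{A\setminus\{i\}},u_A).$$
Every maximizer has cost exactly $b$, since otherwise $a_i$ could be raised.

(i) If a maximizer had $a_j\ne0$ for some $j\in B$, then resetting $a_j$ to $0$ would give a maximizer of cost less than $b$.

(ii) Let $\gamma=\nabla_a c(a^*;x)$, which is nonzero because the cost is $b$. If $a_i^*=0$, then $\gamma_i=0$. In the direction $e_i-\varepsilon\gamma$, the cost then has derivative $-\varepsilon\|\gamma\|^2$ and the score has derivative $1-\varepsilon\,\gamma\cdot\nabla s(a^*)$. For small $\varepsilon>0$, a short step lowers the cost and raises the score, which is a contradiction.

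(iii) By (i), we may restrict (1) to actions supported in $A$ without changing the set of maximizers. The restricted problem involves $u$ only through $u_A$, because $S_j\subseteq A$ for features $j\in A$, and $x_A$ is a function of $u_A$. ∎

### A.2 Main Lemma

**Lemma 5.** *The conditional $X_B\mid X_A$ is $i$-invariant.*

*Proof.* By Lemma 4(i), the deployment leaves the equations of the nodes in $B$ unchanged. Solving them in topological order gives a single map $\Phi$ with
$$X_B=\Phi(X_A,U_B)\qquad\text{and}\qquad \tilde X_B=\Phi(\tilde X_A,U_B). \tag{2}$$
The set $A$ contains the parents of its members. So by Lemma 4(iii), both $X_A$ and $\tilde X_A$ are functions of $U_A$, and hence independent of $U_B$. The kernel sending $z$ to the law of $\Phi(z,U_B)$ is therefore a version of both conditional laws. ∎

### A.3 Proof of Theorem 1

Call a node of $R$ a *root* if it has no parent in $R$. We show by induction that the algorithm deletes only roots.

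Suppose this has been true so far. Then every ancestor of a deleted node has been deleted. The oriented edges are exactly the edges of $G$ leaving deleted nodes, each with its true direction. In particular, $C_i\cap R=\{i\}$ for every feature $i\in R$. There are two cases.

- **$i$ is a root.** All its ancestors have been deleted, so $C_i=A_i$. Its neighbors in $R$ lie outside this set, so $i$ passes by Lemma 5.
- **$i$ has a parent $v\in R$.** Then $i\in C_i$ and $v\notin C_i$, so $i$ fails by Lemma 4(ii) and (F).

Since $G$ is acyclic, $R$ has a root. If no feature passes, that root must be $Y$. So the next deleted node is a root, which completes the induction.

At termination only one node remains, so every edge has had an endpoint deleted. It was oriented correctly at the first such deletion. The only deployments are the $n$ that produce $\mathcal D_1,\dots,\mathcal D_n$. ∎

### A.4 Proof of Theorem 2

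If $v\to i$, then $X_v\mid X_{-v}$ is not $i$-invariant, by Lemma 4(ii) and (F).

If $i\to v$, then $v$ lies in the complement $B$ of $A=A_i$. Let $E$ be a fair coin, and draw $Z$ from $\mathcal D_0$ or $\mathcal D_i$ according to $E$. A conditional $X_S\mid X_C$ is $i$-invariant exactly when $Z_S\perp E\mid Z_C$. Lemma 5 thus says that $Z_B\perp E\mid Z_A$.

The weak union rule (Dawid, 1979) states that $(P,Q)\perp E\mid W$ implies $P\perp E\mid(Q,W)$. With $P=Z_v$, $Q=Z_{B\setminus\{v\}}$ and $W=Z_A$, it gives $Z_v\perp E\mid Z_{-v}$, as required. ∎

### A.5 Faithfulness under a Linear SCM and Quadratic Cost

Let $Y$ be an isolated node, and let
$$X_1=U_1,\qquad X_2=\rho X_1+U_2,$$
where $0<|\rho|<1$, $U_1\sim\mathcal N(0,1)$ and $U_2\sim\mathcal N(0,1-\rho^2)$. Take the cost $a_1^2+\kappa a_2^2$ with $\kappa>0$.

Under $f=X_2$, every individual plays $t(\rho,1/\kappa)$ for the same $t>0$. The features move by $\delta=t(\rho,\rho^2+1/\kappa)$, so the law of $X_1$ given $X_2$ is translated by
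$$\delta_1-\rho\delta_2=t\rho\,(1-\rho^2-1/\kappa).$$
Hence (F) holds if and only if $\kappa\neq1/(1-\rho^2)$.

At the exceptional value of $\kappa$, moving the features by an arbitrary vector $\delta$ costs
$$\frac{\delta_1^2-2\rho\delta_1\delta_2+\delta_2^2}{1-\rho^2}.$$
This cost and $\mathcal D_0$ are both symmetric in the two features. Exchanging their roles gives a model with the opposite edge and the same $\mathcal D_0,\mathcal D_1,\mathcal D_2$. Without (F), therefore, no algorithm with these inputs can always recover $G$.

## B Deferred Material on Algorithm 3′

*Proof of Theorem 3.* Call a node of $R$ a *leaf* if it has no child in $R$. Suppose that only leaves have been deleted so far, so that $R$ contains the parents of its members. We show that a tested feature $i$ passes if and only if it is a leaf.

Suppose $i$ is a leaf. Then $P_i=\mathrm{pa}(i)$, and the score equals $u_i+a_i$ up to a constant, as observed in [YGL, Proposition 5]. Budget spent on another coordinate could be used to raise $a_i$, so $a^*_j=0$ for $j\neq i$. Since $b>0$, we have $a_i^*>0$. The mean of $X_i$ therefore rises. No other node of $R$ is a descendant of $i$, so $i$ passes.

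Conversely, suppose $i$ passes. Then the law of $X_R$ has changed. Since $R$ contains the parents of its members, some $k\in R$ has $a_k^*\ne0$ with positive probability. By (M), the means of $k$ and of its children change. Hence $k=i$, and $i$ has no child in $R$.

Since $G$ is acyclic, $R$ has a leaf. If no node passes, that leaf is the node set aside. By induction, only leaves are deleted, so every edge is oriented correctly. A round with $|R|=m$ uses $m-1$ deployments, for a total of $\sum_{m=2}^N(m-1)=N(N-1)/2$. ∎
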